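\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pex}{p_{\rm exit}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
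\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{\bfseries Trajectory Equivalence of Bias-Corrected Decentralized Learning and Centralized SGD for Smooth Non-Convex Costs with Non-Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize the average of their non-convex costs over a network with mixing rate $\lambda$. After a transient time, decentralized stochastic gradient methods are known to satisfy the same gradient-norm bound as centralized SGD. Such a bound does not identify the stationary point that is reached. It therefore leaves open whether decentralized and centralized training produce the same model.

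We prove that they do, in distribution, for Exact-Diffusion/D$^2$, EXTRA, and gradient tracking. We assume Lipschitz gradients and Hessians, a symmetric positive semidefinite combination matrix, and gradient noise that is mean-square Lipschitz, has bounded fourth moments, and has a uniformly positive definite network-averaged covariance. The noise may be discrete, the critical points may be degenerate, and the heterogeneity may be unbounded. For $K$ iterations with step size $\alpha=\sqrt{n/K}$ from a common initial point, we couple the network average with centralized SGD so that, with probability tending to one, the two stay within $o(\sqrt{\alpha/n})$ at \emph{every} iteration. For fixed problem constants, this holds once $K\gg n^3/(1-\lambda)^2$ for Exact-Diffusion and EXTRA, and once $K\gg n^3/(1-\lambda)^2+n^2/(1-\lambda)^3$ for gradient tracking. The threshold $n^3/(1-\lambda)^2$ is sharp in the worst case over networks, for large even $n$ and $\lambda\ge1/2$. We also give a problem with bounded heterogeneity on which plain decentralized SGD ends far from centralized SGD for all large $K$.
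\end{abstract}

\section{Introduction}

In decentralized learning, a group of agents trains one model by exchanging vectors along the edges of a graph. The task is to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\Ex_{\xi_i\sim P_i}F_i(x;\xi_i),
\end{equation}
where agent $i$ alone can sample from $P_i$ and the costs are smooth but not convex. The benchmark is parallel SGD (\textsc{Psgd}), in which a server averages one stochastic gradient from each agent:
\begin{equation}\label{psgd}
y^{k+1}=y^k-\frac{\alpha}{n}\sum_{i=1}^n\nabla F_i(y^k;\xi_i^k),\qquad y^0=x^0 .
\end{equation}
With $\alpha=\sqrt{n/K}$, its mean squared gradient over $K$ iterations is $O(1/\sqrt{nK})$. The \emph{transient time} of a decentralized method is the horizon beyond which it satisfies the same bound. For decentralized SGD (\textsc{Dsgd}) with bounded heterogeneity it is $O(n^3/(1-\lambda)^4)$ \cite{lian,kol20}. Alghunaim and Yuan \cite{suda} analyzed a stochastic unified decentralized algorithm (SUDA) that contains the bias-corrected methods EXTRA \cite{extra}, Exact-Diffusion/D$^2$ (ED) \cite{ed,d2}, and gradient tracking (GT) \cite{xu,next}. They obtained $O(n^3/(1-\lambda)^2)$ for the first two, and the same bound with one more term for GT.

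These results are often summarized by saying that the network eventually stops mattering. For non-convex costs, that statement is much stronger than the theorems. Two methods can have equally small gradients and still settle in different basins, or at distant points of one valley, with different test errors. A user who replaces a server by a network needs an answer to the following question.
\begin{quote}
\emph{When does a decentralized method learn the same model as centralized SGD?}
\end{quote}
Feeding the same samples to both methods does not give an answer. Negative curvature amplifies discrepancies, and the resulting bound carries the factor $e^{\alpha LK}=e^{L\sqrt{nK}}$, where $L$ is the smoothness constant. Total variation is not a suitable measure either: with finite data sets, the two trajectories can have disjoint supports.

In this work we compare the \emph{laws of the whole trajectories}, up to a tolerance smaller than the random fluctuations of \textsc{Psgd}. Under Lipschitz Hessians and regular, non-degenerate noise, the answer for ED and EXTRA turns out to be the horizon $n^3/(1-\lambda)^2$ that appears as an upper bound in \cite{suda}. For \textsc{Dsgd}, no horizon suffices in general.

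\subsection{Related Works}

The dependence of error bounds on the network has been refined for GT \cite{kls,acs} and for \textsc{Dsgd} \cite{tks}. Multiple gossip rounds with gradient accumulation give the near-optimal transient time $\tilde O(n/(1-\lambda))$ \cite{lu,yuan22}, and momentum tracking gives $O(n^{5/3}/(1-\lambda))$ with one round \cite{dsmt}. In the non-convex case, all of these results measure gradient norms. Our criterion is different, and we do not claim a faster gradient-norm rate.

Distributional results are available near a single limit point or under strong convexity. They include a central limit theorem for vanishing step sizes \cite{bfh} and expansions of the stationary bias and variance of \textsc{Dsgd} \cite{vmd}. For non-convex costs, \cite{vs} proves that \textsc{Dsgd} escapes saddle points. Other works study how it \emph{differs} from centralized training, through the consensus distance \cite{kong}, an implicit sharpness penalty \cite{zhu}, or faster escape from a local minimum \cite{cao}. The slow drift of SGD along a manifold of minimizers, over about $\alpha^{-2}$ iterations, is described in \cite{lwa}, and for local SGD in \cite{gu}. Our counterexamples use the mechanisms identified in these works. We are not aware of an earlier result that matches the law of a decentralized trajectory to that of \textsc{Psgd} over $\alpha^{-2}$ iterations on a general non-convex landscape.

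Our proofs draw on three known ideas. The first is to remove a telescoping perturbation by a small corrector, as in the perturbed test function method \cite{ky}. The second is to steer one process toward another by feedback and to pay for the feedback with a change of measure. This is the generalized coupling method for equations driven by Brownian motion \cite{hairer,bks}. The third is that non-degenerate noise expels SGD from regions of negative curvature \cite{ge}. Deterministic shadowing of optimization methods, under contraction or hyperbolicity conditions, is studied in \cite{ol}.

\subsection{Main Contributions}

\begin{itemize}
\item Under Assumptions \ref{as:net}--\ref{as:ell} (a stable network response, Lipschitz gradients and Hessians, and regular, non-degenerate noise), we couple the average iterate of SUDA with \textsc{Psgd} over the entire run (Theorem \ref{thm:main}). High-probability properties of the \textsc{Psgd} trajectory that are robust to small perturbations then hold for SUDA as well (Corollary \ref{cor:transfer}).

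\item We prove that the threshold $n^3/(1-\lambda)^2$ cannot be lowered for ED, EXTRA, or GT in the worst case over networks, even with identical local costs. We also give a heterogeneous problem on which \textsc{Dsgd} fails at every large horizon (Theorem \ref{thm:lower}). Table \ref{tab} summarizes these results.

\item We develop a coupling for perturbed SGD that requires no noise density, no injected noise, and no hyperbolicity (Lemma \ref{lem:shadow}). It applies to sampling from finite data sets.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Horizons for $\alpha=\sqrt{n/K}$, with $\delta=1-\lambda$ and problem constants suppressed. The third column needs Assumptions \ref{as:cost}--\ref{as:ell} with $\cX=\R^d$ and a positive semidefinite $W$. The last column refers to the examples of Theorem \ref{thm:lower}.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{cccc}\toprule
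\textsc{Method}&\textsc{Transient time}&\textsc{Same trajectory}&\textsc{Different final model}\\\midrule
\textsc{Dsgd}&$O\big(\frac{n^3}{\delta^4}\big)$ \cite{kol20}&no horizon suffices&$K\gg \frac{n}{\delta^2}$\\
ED, EXTRA&$O\big(\frac{n^3}{\delta^2}\big)$ \cite{suda}&$K\gg\frac{n^3}{\delta^2}$&$\frac{n}{\delta^2}\ll K\ll\frac{n^3}{\delta^2}$\\
GT&$O\big(\frac{n^3}{\delta^2}+\frac{n}{\delta^{8/3}}\big)$ \cite{suda}&$K\gg\frac{n^3}{\delta^2}+\frac{n^2}{\delta^3}$&$\frac{n}{\delta^2}\ll K\ll\frac{n^3}{\delta^2}$\\\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Bold symbols denote network quantities. We write $|v|$ for the Euclidean norm of $v\in\R^d$. For $\bv=\col\{v_i\}_{i=1}^n$ we set $\bar v=\frac1n\sum_iv_i$ and use the \emph{normalized} norm $|\bv|^2=\frac1n\sum_i|v_i|^2$. The spectral norm of a matrix is $\|\cdot\|$, and $\Ex_k$ is the expectation given all samples drawn before iteration $k$. A \emph{coupling} of two algorithms is a joint construction in which each has its usual law.

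\section{Algorithm Description and Assumptions}

\subsection{General Algorithm}

Let $W$ be a symmetric, doubly stochastic combination matrix with $\lambda=\|W-\frac1n\one\one\tran\|<1$, and let $\bW=W\otimes I_d$. SUDA \cite{suda} starts from $\bx^0=\one\otimes x^0$ and $\boldsymbol\phi^0=0$, and iterates
\begin{equation}\label{suda}
\bx^{k+1}=\bA(\bC\bx^k-\alpha\bg^k)-\bB\boldsymbol\phi^k,\qquad
\boldsymbol\phi^{k+1}=\boldsymbol\phi^k+\bB\bx^{k+1},
\end{equation}
where $\bg^k=\col\{\nabla F_i(x_i^k;\xi_i^k)\}$. The matrices $\bA,\bB^2,\bC$ are polynomials in $\bW$. Both $\bA$ and $\bC$ are doubly stochastic, and $\bB$ is symmetric with null space $\{\one\otimes x: x\in\R^d\}$. The main instances are:
\begin{itemize}
\item \textbf{ED and EXTRA:} $\bB^2=\bI-\bW$, with $(\bA,\bC)=(\bW,\bI)$ and $(\bI,\bW)$, respectively.
\item \textbf{GT:} $\bB=\bI-\bW$, with $(\bA,\bC)$ equal to $(\bW^2,\bI)$, $(\bW,\bW)$, or $(\bI,\bW^2)$.
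\end{itemize}
\textsc{Dsgd} is the recursion $\bx^{k+1}=\bW(\bx^k-\alpha\bg^k)$. It is not an instance of \eqref{suda}.

\subsection{Network Response}

Let $\be^k=\bx^k-\one\otimes\bar x^k$ be the disagreement. Averaging \eqref{suda} gives $\bar x^{k+1}=\bar x^k-\alpha\bar g^k$. Moreover, $\bB\boldsymbol\phi^k=\bB^2\sum_{j\le k}\be^j$. Consider an eigenvector of $W$ orthogonal to $\one$, on which $\bA,\bB^2,\bC$ act as $\lambda_a,\lambda_b^2,\lambda_c$. The corresponding components of $\be^k$ and $\bg^k$ satisfy
\[
\hat e^{k+1}=\lambda_a\lambda_c\,\hat e^k-\lambda_b^2\sum_{j\le k}\hat e^j-\alpha\lambda_a\hat g^k,\qquad \hat e^0=0.
\]
Taking generating functions gives $\hat e^k=-\alpha\sum_{j=1}^kh_j\hat g^{k-j}$, where
\begin{equation}\label{gen}
h_j=s_j-s_{j-1},\qquad
\sum_{j\ge0}s_jt^j=\frac{\lambda_at}{1-(1+\lambda_a\lambda_c-\lambda_b^2)t+\lambda_a\lambda_ct^2}.
\end{equation}
Let $\bS_j$ and $\bH_j$ act as $s_j$ and $h_j$ on each such mode, and as zero on vectors $\one\otimes x$. Then
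\begin{equation}\label{conv}
\be^k=-\alpha\sum_{j=1}^k\bH_j\bg^{k-j},\qquad \bH_j=\bS_j-\bS_{j-1},\qquad\bS_0=0.
\end{equation}

\begin{assumption}[Network response]\label{as:net}
There are $v_0\ge1$ and $0<\delta\le\beta\le1$ such that $\|\bH_j\|\le v_0e^{-\delta j/2}$ and $\|\bS_j\|\le v_0\beta^{-1}e^{-\delta j/2}$ for all $j\ge1$.
\end{assumption}

This assumption plays the role of the contractive factorization in \cite{suda}. The next lemma, proved in Appendix \ref{app:resp}, verifies it for the main instances.

\begin{lemma}[Special cases]\label{lem:resp}
If $W$ is positive semidefinite, then Assumption \ref{as:net} holds with $v_0=6$ and $\delta=1-\lambda$. One can take $\beta=\sqrt{1-\lambda}$ for ED and EXTRA, and $\beta=1-\lambda$ for GT.
\end{lemma}

\subsection{Costs and Gradient Noise}

\begin{assumption}[Costs]\label{as:cost}
Each $f_i$ has an $L$-Lipschitz gradient and an $L_2$-Lipschitz Hessian. With $f^\star=\inf f$, the initial point satisfies $f(x^0)-f^\star\le\Delta_0$ and $\frac1n\sum_i|\nabla f_i(x^0)-\nabla f(x^0)|^2\le\varsigma_0^2$.
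\end{assumption}

Define $w_i(x;\xi_i)=\nabla F_i(x;\xi_i)-\nabla f_i(x)$ and $\bar w(x;\xi)=\frac1n\sum_iw_i(x;\xi_i)$.

\begin{assumption}[Gradient noise]\label{as:noise}
The samples $\xi_i^k\sim P_i$ take values in standard Borel spaces and are independent over $i$ and $k$. For all $i,x,x'$,
\[
\Ex w_i(x;\xi_i)=0,\qquad \Ex|w_i(x;\xi_i)|^4\le\sigma^4,\qquad \Ex|w_i(x;\xi_i)-w_i(x';\xi_i)|^2\le L^2|x-x'|^2.
\]
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:ell}
There are $\sigma_0>0$ and a Borel set $\cX\ni x^0$ such that $\frac1n\sum_i\Ex\, w_i(x;\xi_i)w_i(x;\xi_i)\tran\succeq\sigma_0^2I_d$ for all $x\in\cX$.
\end{assumption}

Heterogeneity is bounded only at $x^0$, and no single agent needs a covariance of full rank. For finite data sets, the matrix in Assumption \ref{as:ell} is positive definite exactly when the centered sample gradients of all agents together span $\R^d$. The Lipschitz Hessians, the last two conditions of Assumption \ref{as:noise}, and Assumption \ref{as:ell} go beyond the hypotheses of \cite{suda}.

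Fix a constant $T\ge1$. Throughout the paper we use
\begin{equation}\label{params}
N=\Big\lceil\frac{Tn}{\alpha^2}\Big\rceil,\qquad
\theta=\frac{\alpha}{n},\qquad
\eps=\alpha\Big(\frac n\delta+\frac{\sqrt n}{\beta\sqrt\delta}\Big),\qquad
\varrho=\eps+\theta^{1/12}.
\end{equation}
The horizon $N$ equals $K$ when $\alpha=\sqrt{n/K}$ and $T=1$. The quantity $\sqrt\theta$ is the order of the steady-state fluctuation of \textsc{Psgd} around a non-degenerate minimizer. We let $\pex$ be the probability that \textsc{Psgd} leaves $\cX$ by iteration $N$, so that $\pex=0$ when $\cX=\R^d$.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $L,L_2,\sigma,\sigma_0,\Delta_0,\varsigma_0,v_0,T$. The phrase ``small enough'' refers to the same constants. In particular, $C$ does not otherwise depend on $n$, $W$, or $\alpha$. Taking traces gives $d\le\sigma^2/\sigma_0^2$, so the dimension enters through this ratio.

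\section{Fundamental Transformations}

We turn SUDA into \textsc{Psgd} in three steps. The first two change the iterates and the third changes the samples. All sequences are extended by zero to negative times.

\subsection{Transformation I: The Disagreement}

For $x\in\R^d$, write $\nabla\bff(x)=\col\{\nabla f_i(x)\}$. Split the stochastic gradient as
\[
\bg^k=\bw^k+\br^k+\nabla\bff(\bar x^k),\qquad \bw^k=\col\{w_i(x_i^k;\xi_i^k)\},\qquad |\br^k|\le L|\be^k|.
\]
Let $\bD^0=\nabla\bff(x^0)-\one\otimes\nabla f(x^0)$ and $\bD^k=\nabla\bff(\bar x^k)-\nabla\bff(\bar x^{k-1})$ for $k\ge1$. Summation by parts in \eqref{conv} gives
\begin{equation}\label{split}
\be^k=\bp^k-\bp^{k-1}+\bq^k,\qquad
\bp^k=-\alpha\sum_{j=1}^k\bS_j(\bw^{k-j}+\br^{k-j}),\qquad
\bq^k=-\alpha\sum_{j=1}^k\bS_j\bD^{k-j}.
\end{equation}
The term $\bq^k$ is small on average because $\bar x^k$ moves slowly. Hence the disagreement is, to leading order, a difference that telescopes.

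\begin{remark}[Role of bias correction]
The decomposition \eqref{split} is useful because $\bS_j\to0$, which means $\sum_j\bH_j=0$. For \textsc{Dsgd}, the response on a mode with eigenvalue $\mu$ is $h_j=\mu^j$, whose sum is $\mu/(1-\mu)$. Its disagreement has a persistent part, and the effect of that part accumulates.
\end{remark}

\subsection{Transformation II: The Average}

Define the linear map $\cJ^k\bv=\frac1n\sum_i\nabla^2f_i(\bar x^k)v_i$. A Taylor expansion gives
\[
\bar x^{k+1}=\bar x^k-\alpha\big(\nabla f(\bar x^k)+\cJ^k\be^k+R^k+\bar w^k\big),\qquad |R^k|\le\tfrac{L_2}{2}|\be^k|^2.
\]
We absorb the telescoping part of $\cJ^k\be^k$ into the \emph{corrected average}
\[
z^k=\bar x^k+c^k,\qquad c^k=\alpha\cJ^{k-1}\bp^{k-1}.
\]
Substituting \eqref{split} shows that $z^k$ is a perturbed \textsc{Psgd} trajectory:
\begin{equation}\label{pert}
z^{k+1}=z^k-\alpha\big(\nabla f(z^k)+\bar w(z^k;\xi^k)\big)+\alpha b^k+\alpha m^k,\qquad z^0=x^0,
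\end{equation}
where
\begin{align}
b^k&=\nabla f(z^k)-\nabla f(\bar x^k)-\cJ^k\bq^k-R^k+(\cJ^k-\cJ^{k-1})\bp^{k-1},\label{bdef}\\
m^k&=\bar w(z^k;\xi^k)-\bar w^k.\label{mdef}
\end{align}
The bias $b^k$ depends only on the samples drawn before iteration $k$, and $\Ex_km^k=0$. The following bounds are proved in Appendix \ref{app:red}.

\begin{lemma}[Size of the perturbation]\label{lem:red}
Under Assumptions \ref{as:net}--\ref{as:ell}, if $\eps$ is small enough, then
\begin{equation}\label{small}
\alpha\sum_{k<N}\Ex|b^k|^2\lesssim\eps^2\theta,\qquad \alpha^2\sum_{k<N}\Ex|m^k|^2\lesssim\eps\theta.
\end{equation}
Moreover, $\Ex\max_{k\le N}|c^k|^4\lesssim\eps^4\theta^2$ and $\frac1N\sum_{k\le N}\Ex|\be^k|^2\lesssim\eps\theta$.
\end{lemma}

\subsection{Transformation III: The Samples}

The last step does not involve the network. It shows that a perturbation of size \eqref{small} can be hidden in the randomness of the samples.

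\begin{lemma}[Stochastic shadowing]\label{lem:shadow}
Let Assumptions \ref{as:cost}--\ref{as:ell} hold and let $n\alpha\le1$. Let $z^k$ satisfy \eqref{pert}, where $b^k$ is a function of $\xi^0,\dots,\xi^{k-1}$ and $m^k$ is a function of $\xi^0,\dots,\xi^k$ with $\Ex_km^k=0$. Suppose that \eqref{small} holds for some $\eps>0$, and set $\varrho=\eps+\theta^{1/12}$. Then $z^k$ can be coupled with \textsc{Psgd} so that
\[
\Pb\Big(\max_{k\le N}|z^k-y^k|>\tfrac12\varrho^{1/4}\sqrt\theta\Big)\le C\sqrt\varrho+\pex.
\]
\end{lemma}

\begin{remark}[Idea of the proof]
In Appendix \ref{app:shadow} we reweight the samples of \textsc{Psgd} slightly, so that their mean pulls $y^k$ toward $z^k$. We then show that the reweighting is statistically almost undetectable. Discrete noise causes a difficulty. A sample cannot be shifted by a small amount; it can only be replaced with a small probability, and each replacement is a jump of order $\alpha/n$. With a constant feedback gain, the bound on the relative entropy needed to correct these jumps is of order $N\alpha^2/n$, which does not vanish. We therefore let the gain follow the negative curvature at $y^k$, and we prove that this curvature is small on average over the run.
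\end{remark}

\section{Equivalence Results}

\subsection{Equivalence Under General Non-Convex Costs}

\begin{theorem}[SUDA follows \textsc{Psgd}]\label{thm:main}
Let Assumptions \ref{as:net}--\ref{as:ell} hold, and define $N$ and $\varrho$ by \eqref{params}. Then SUDA and \textsc{Psgd}, with the same step size and initial point, can be coupled so that
\begin{equation}\label{main}
\Pb\Big(\max_{0\le k\le N}|\bar x^k-y^k|>\varrho^{1/4}\sqrt{\alpha/n}\Big)\le C\sqrt\varrho+\pex,
\end{equation}
where $C$ depends only on $L,L_2,\sigma,\sigma_0,\Delta_0,\varsigma_0,v_0,T$.
\end{theorem}

\begin{proof}
We may assume that $\varrho$ is small enough, since otherwise \eqref{main} holds for a large $C$. Then $n\alpha\le\eps\le1$, and Lemma \ref{lem:red} allows us to apply Lemma \ref{lem:shadow} to $z^k=\bar x^k+c^k$. By Markov's inequality,
$\Pb(\max_k|c^k|>\frac12\varrho^{1/4}\sqrt\theta)\lesssim\eps^4/\varrho\le\sqrt\varrho$.
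\end{proof}

We now specialize the theorem to the step size used in \cite{suda}.

\begin{corollary}[ED, EXTRA, and GT]\label{cor:methods}
Let Assumptions \ref{as:cost}--\ref{as:ell} hold with $\cX=\R^d$. Let $W$ be positive semidefinite and $\alpha=\sqrt{n/K}$. For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and the constants in these assumptions, with the following property. A coupling with
\[
\Pb\Big(\max_{0\le k\le K}|\bar x^k-y^k|>\eta\sqrt{\alpha/n}\Big)\le\eta
\]
exists whenever
\begin{align*}
K&\ge C_\eta\,\frac{n^3}{(1-\lambda)^2}&&\text{for ED and EXTRA},\\
K&\ge C_\eta\Big(\frac{n^3}{(1-\lambda)^2}+\frac{n^2}{(1-\lambda)^3}\Big)&&\text{for GT}.
\end{align*}
\end{corollary}

\begin{proof}
Take $T=1$. Then $\eps^2\le\frac2K\big(\frac{n^3}{\delta^2}+\frac{n^2}{\beta^2\delta}\big)$ and $\theta\le\eps$. Apply Lemma \ref{lem:resp} and Theorem \ref{thm:main}.
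\end{proof}

\begin{corollary}[Transfer principle]\label{cor:transfer}
In the setting of Theorem \ref{thm:main}, let $r=\varrho^{1/4}\sqrt{\alpha/n}$ and let $p$ be the right-hand side of \eqref{main}. Give trajectories the distance $\max_{k\le N}|x^k-y^k|$. For a Borel set $\mathcal A$ of trajectories with closed $r$-neighborhood $\mathcal A^r$,
\[
\Pb(\bar x\in\mathcal A^r)\ge\Pb(y\in\mathcal A)-p,\qquad \Pb(y\in\mathcal A^r)\ge\Pb(\bar x\in\mathcal A)-p.
\]
If $\Psi$ is a $1$-Lipschitz function of the trajectory with values in $[0,1]$, then $|\Ex\Psi(\bar x)-\Ex\Psi(y)|\le r+p$.
\end{corollary}

\begin{proof}
Use the coupling of Theorem \ref{thm:main} and split according to whether the trajectories are within distance $r$.
\end{proof}

Corollary \ref{cor:transfer} applies, for example, to the region in which training ends, to the time at which it leaves a saddle point, and to any bounded Lipschitz test loss. Since $N\ge n/\alpha^2$, it also covers the time scale on which \textsc{Psgd} diffuses a constant distance along a valley. The last bound in Lemma \ref{lem:red} shows that, in mean square over agents and iterations, the local models lie within $O(\sqrt{\eps\alpha/n})$ of $\bar x^k$.

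\begin{remark}[Local non-degeneracy]
For $\alpha\le\min\{1,1/L\}$, the process $f(y^k)-f^\star+(N-k)\alpha^2L\sigma^2/(2n)$ is a nonnegative supermartingale for $k\le N$. Hence $\cX=\{f-f^\star\le M\}$ gives $\pex\le(\Delta_0+TL\sigma^2)/M$. The noise covariance is continuous by Assumption \ref{as:noise}. Consider a fixed network and a fixed problem with compact sublevel sets. Positive definiteness of the covariance at every point is then enough for the probability in \eqref{main} to vanish as $\alpha\to0$.
\end{remark}

\begin{remark}[Smaller step sizes]
Under the Polyak--\L{}ojasiewicz (PL) condition, \cite{suda} takes $\alpha$ of order $(\ln K)/K$. Then $K\le N$ for large $K$, so Theorem \ref{thm:main} covers the run. For ED and EXTRA, $\varrho$ is small once $K/\ln K\gg n/(1-\lambda)$. Up to the logarithm, this is the PL transient time obtained for ED in \cite{suda}.
\end{remark}

\subsection{Sharpness and the Failure of \textsc{Dsgd}}

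Let $n$ be even, let $d=2$, and write $x=(u,v)$. For $\zeta\in\{0,1\}$, define
\begin{equation}\label{example}
f(u,v)=(2-\tanh v)\frac{u^2}{1+u^2},\qquad f_i(u,v)=f(u,v)+(-1)^i\zeta\,(3v+\ln\cosh v).
\end{equation}
Let $x^0=0$ and $\nabla F_i(x;\xi_i)=\nabla f_i(x)+\xi_i$, with $\xi_i$ uniform on $\{-1,1\}^2$. Assumptions \ref{as:cost}--\ref{as:ell} hold with $\cX=\R^2$ and absolute constants, and all gradients are bounded. The minimizers of $f$ form the valley $u=0$, which becomes flatter as $v$ grows.

\begin{theorem}[Different final models]\label{thm:lower}
For each $\eta\in(0,1)$ there is a constant $C'_\eta$ with the following property. Let $n\ge C'_\eta$ be even, $\lambda\in[\frac12,1)$, $W=\lambda I+\frac{1-\lambda}{n}\one\one\tran$, $\alpha=\sqrt{n/K}$, and $K\ge C'_\eta\, n/(1-\lambda)^2$. Consider problem \eqref{example} in either of these cases:
\begin{enumerate}
\item[(a)] $\zeta=0$, the method is ED, EXTRA, or GT, and $K\le n^3/(C'_\eta(1-\lambda)^2)$;
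\item[(b)] $\zeta=1$ and the method is \textsc{Dsgd}.
\end{enumerate}
Then every coupling with \textsc{Psgd} satisfies $\Pb(|\bar x^K-y^K|\ge1)\ge1-\eta$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) matches Corollary \ref{cor:methods} for ED and EXTRA, and for GT when $1-\lambda\ge1/n$. On this example, the outcome changes at $K\asymp n^3/(1-\lambda)^2$ from well-separated final models to nearly identical trajectories.

Part (b) has no upper limit on $K$. On that problem \textsc{Dsgd} attains linear speedup \cite{kol20}, and the bias-corrected methods satisfy Corollary \ref{cor:methods}. The difference between them is therefore invisible to the gradient-norm rate, and it does not disappear with a longer run.

\section{Conclusion}

Under Lipschitz Hessians and regular, non-degenerate noise, bias-corrected decentralized methods reproduce the law of the centralized SGD trajectory on non-convex problems. For ED and EXTRA with $\alpha=\sqrt{n/K}$ and positive semidefinite $W$, the worst-case horizon needed is of order $n^3/(1-\lambda)^2$. With heterogeneous data, \textsc{Dsgd} need not reach this regime at all.

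Several questions remain. We do not know whether the term $n^2/(1-\lambda)^3$ is necessary for GT. The exponents in \eqref{main} are not optimized, and the constants grow with $\sigma/\sigma_0\ge\sqrt d$. Interpolating models, whose gradient noise vanishes at the minimizers, are not covered by Assumption \ref{as:ell} and would need a different argument.

\appendix

\section{Proof of Lemma \ref{lem:resp}}\label{app:resp}

Let $\mu\in[0,\lambda]$ be an eigenvalue of $W$. In all cases $0\le\lambda_a\le1$ and $h_1=\lambda_a$.

\emph{ED and EXTRA.} The denominator in \eqref{gen} is $1-2\mu t+\mu t^2$. For $\mu>0$, put $\cos\varphi=\sqrt\mu$ and $\sin\varphi=\sqrt{1-\mu}$. Then, for $j\ge1$,
\[
s_j=\lambda_a\mu^{(j-1)/2}\frac{\sin j\varphi}{\sqrt{1-\mu}},\qquad h_j=\lambda_a\mu^{(j-2)/2}\cos j\varphi .
\]
Since $\mu\le e^{-\delta}$, we get $|s_j|\le e^{1/2}\delta^{-1/2}e^{-\delta j/2}$ and $|h_j|\le e\cdot e^{-\delta j/2}$. If $\mu=0$, then $s_1=\lambda_a$ is the only nonzero $s_j$, and the same bounds hold.

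\emph{GT.} The denominator is $(1-\mu t)^2$, so $s_j=\lambda_aj\mu^{j-1}\le2\delta^{-1}e^{-\delta j/2}$. For $j\ge2$,
\[
h_j=\lambda_a\big(\mu^{j-1}-(j-1)(1-\mu)\mu^{j-2}\big).
\]
Using $\mu\le e^{-(1-\mu)}$ and $te^{-t/2}\le2/e$, each of the two nonnegative terms is at most $2e\cdot e^{-\delta j/2}$. \qed

\section{Proof of Lemma \ref{lem:red}}\label{app:red}

\subsection{Useful Inequalities}

For a random sequence $X$ and $q\in\{2,4\}$, let $\|X\|_q=(\frac1N\sum_{k=0}^N\Ex|X^k|^q)^{1/q}$. The iterates have finite fourth moments because the gradients grow at most linearly. For martingale differences $Y_j$ in a Hilbert space, Burkholder's inequality \cite{burk} and Minkowski's inequality give, with an absolute constant,
\begin{equation}\label{burk}
\Big(\Ex\Big|\sum_jY_j\Big|^q\Big)^{2/q}\le C\sum_j\big(\Ex|Y_j|^q\big)^{2/q}.
\end{equation}
In particular, $\Ex_k|\bar w^k|^4\lesssim n^{-2}$. For deterministic matrices $M_j$, write $(M*X)^k=\sum_jM_jX^{k-j}$. Young's convolution inequality, applied in $\ell^q$ directly or in $\ell^{q/2}$ after \eqref{burk}, gives
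\begin{align}
\|M*X\|_q&\le\Big(\sum_j\|M_j\|\Big)\|X\|_q&&\text{for every }X,\label{Y1}\\
\|M*X\|_q&\lesssim\Big(\sum_j\|M_j\|^2\Big)^{1/2}\|X\|_q&&\text{for martingale differences }X.\label{Y2}
\end{align}
By Assumption \ref{as:net}, the factors in \eqref{Y1} and \eqref{Y2} are $O(1/\delta)$ and $O(1/\sqrt\delta)$ for $\bH$. For $\bS$ they are $O(1/(\beta\delta))$ and $O(1/(\beta\sqrt\delta))$.

Put $\omega=\alpha/(\beta\sqrt\delta)$. For $\eps\le1$, the definitions \eqref{params} and $\delta\le\beta$ give
\begin{equation}\label{rel}
\frac\alpha\delta\le\frac\eps n,\qquad
\omega\le\frac{\eps}{\sqrt n},\qquad
\frac{\alpha^2}{\delta}\le\eps\theta,\qquad
\frac{\alpha\omega}{\sqrt n}\le\eps\theta,\qquad
\frac{\alpha^2}{\beta\delta}=\frac{\alpha\omega}{\sqrt\delta}\le\frac{\eps^2}{n^2}.
\end{equation}
We also have $\theta\le n^{-2}$ and $1/\theta\le\alpha N\lesssim1/\theta$.

\subsection{Descent and Consensus Inequalities}

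Let $\ell^k=\bar x^k-\bar x^{k-1}$ for $k\ge1$, with $\ell^0=0$, and let $G^k=|\nabla f(\bar x^k)|$. We claim that
\begin{equation}\label{apriori}
\|G\|_2^2\lesssim\theta,\qquad\|G\|_4^4\lesssim\theta,\qquad
\|\be\|_4\lesssim\frac{\alpha}{\sqrt\delta},\qquad\|\ell\|_4\lesssim\frac{\alpha}{\sqrt n}.
\end{equation}

\emph{Consensus.} Since $\ell^{k+1}=-\alpha(\nabla f(\bar x^k)+\bar r^k+\bar w^k)$,
\begin{equation}\label{ell}
\|\ell\|_4\lesssim\alpha\big(\|G\|_4+\|\be\|_4+n^{-1/2}\big).
\end{equation}
We have $\bp^k-\bp^{k-1}=-\alpha(\bH*(\bw+\br))^k$. Also $|\bD^0|\le\varsigma_0$, and $|\bD^k|\le L|\ell^k|$ for $k\ge1$. Hence \eqref{split}, \eqref{Y1}, and \eqref{Y2} yield
\[
\|\be\|_4\lesssim\frac{\alpha}{\sqrt\delta}+\frac\alpha\delta\|\be\|_4+\frac{\alpha}{\beta\delta}\|\ell\|_4+\frac\alpha\beta(\delta N)^{-1/4}.
\]
The last term is at most $\sqrt\omega\,\alpha/\sqrt\delta$, because $N\ge\alpha^{-2}$ and $\delta\le\beta$. Insert \eqref{ell}, use \eqref{rel}, and absorb the multiples of $\|\be\|_4$ for small $\eps$. This gives
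\begin{equation}\label{cons}
\|\be\|_4\lesssim\frac{\alpha}{\sqrt\delta}\big(1+\|G\|_4\big).
\end{equation}

\emph{Descent.} Let $\Phi^k=f(\bar x^k)-f^\star$ and $Z^k=|\be^k|^2+\theta$. For $\alpha\le1/L$, smoothness gives the usual inequality
\begin{equation}\label{desc}
\Ex_k\Phi^{k+1}\le\Phi^k-\frac\alpha2(G^k)^2+\frac\alpha2|\bar r^k|^2+\frac{\alpha^2L\sigma^2}{2n}
\le\Phi^k-\frac\alpha2(G^k)^2+C\alpha Z^k.
\end{equation}
Moreover, $|\Phi^{k+1}-\Phi^k|\le G^k|\ell^{k+1}|+\frac L2|\ell^{k+1}|^2$ and $\Ex_k|\ell^{k+1}|^4\lesssim(\alpha^2(G^k)^2+\alpha Z^k)^2$. Therefore
\[
\Ex_k(\Phi^{k+1}-\Phi^k)^2\lesssim\alpha^2(G^k)^4+\alpha(G^k)^2Z^k+\alpha^2(Z^k)^2.
\]
Expand $(\Phi^{k+1})^2$ around $\Phi^k$, and use \eqref{desc} and $(G^k)^2\le2L\Phi^k$. For small $\alpha$,
\begin{align*}
\Ex_k(\Phi^{k+1})^2&\le(\Phi^k)^2-\frac{\alpha}{4L}(G^k)^4+C\alpha\Phi^kZ^k+C\alpha^2(Z^k)^2\\
&\le\Big(1+\frac1N\Big)(\Phi^k)^2-\frac{\alpha}{4L}(G^k)^4+C'N\alpha^2(Z^k)^2.
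\end{align*}
Multiply by $(1+1/N)^{-k-1}\in[\frac14,1]$, take expectations, and sum over $0\le k\le N$. With \eqref{cons} and \eqref{rel}, we obtain
\[
\|G\|_4^4\lesssim\frac{1}{\alpha N}+\alpha N\big(\|\be\|_4^4+\theta^2\big)\lesssim\theta+\eps^2\theta\big(1+\|G\|_4^4\big).
\]
Thus $\|G\|_4^4\lesssim\theta\le n^{-2}$ for small $\eps$. The last two bounds in \eqref{apriori} now follow from \eqref{cons} and \eqref{ell}. Summing \eqref{desc} gives the first.

\subsection{Bounds on the Perturbation}

\emph{The sequence $\bp$.} By \eqref{Y1}, \eqref{Y2}, and \eqref{apriori},
\begin{equation}\label{pb}
\|\alpha\bS*\br\|_4\lesssim\omega\frac\alpha\delta\le\frac\omega n,\qquad
\|\bp\|_4\lesssim\omega,\qquad
\|(\bp^k-\bp^{k-1})_k\|_4\lesssim\frac{\alpha}{\sqrt\delta}.
\end{equation}
Convexity gives $|\bp^k|^4-|\bp^{k-1}|^4\le4|\bp^k|^3|\bp^k-\bp^{k-1}|$. Sum this over $k$, apply H\"older's inequality, and use $|c^{k+1}|\le\alpha L|\bp^k|$. We get
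\[
\Ex\max_{k\le N}|c^k|^4\lesssim\alpha^4N\omega^3\frac{\alpha}{\sqrt\delta}
\lesssim\alpha^2\,(n\omega^2)\,\frac{\alpha\omega}{\sqrt\delta}\le\eps^4\theta^2.
\]

\emph{The sequence $\bq$.} For $k\ge1$, the vector $\bD^k$ is the sum of the martingale difference $-\alpha\,\col\{\nabla^2f_i(\bar x^{k-1})\bar w^{k-1}\}$ and a remainder of norm at most
$\alpha L(G^{k-1}+L|\be^{k-1}|)+\frac{L_2}2|\ell^k|^2$.
By \eqref{apriori}, the $\|\cdot\|_2$ norms of these two parts are $O(\alpha/\sqrt n)$ and $O(\alpha\sqrt\theta)$. Adding the contribution of $\bD^0$ gives
\begin{equation}\label{qb}
\|\bq\|_2\lesssim\omega\frac{\alpha}{\sqrt n}+\frac{\alpha^2\sqrt\theta}{\beta\delta}+\frac{\omega}{\sqrt N}
\lesssim\frac{\alpha\omega}{\sqrt n}\Big(1+\sqrt{\frac\alpha\delta}\Big)\lesssim\eps\theta.
\end{equation}

\emph{The corrector.} Summation by parts gives
\begin{equation}\label{freeze}
\cJ^k(\bS*\bw)^k=\sum_{j=1}^k\cJ^{k-j}\bS_j\bw^{k-j}
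+\sum_{l=0}^{k-1}(\cJ^{k-l}-\cJ^{k-l-1})\sum_{j=l+1}^k\bS_j\bw^{k-j}.
\end{equation}
The terms of the first sum are martingale differences. The $d\times nd$ matrix $\cJ^{k-j}\bS_j=[M_1\ \cdots\ M_n]$ has spectral norm at most $L\|\bS_j\|/\sqrt n$ and rank at most $d$. By independence across agents,
\[
\Ex_{k-j}|\cJ^{k-j}\bS_j\bw^{k-j}|^2\le\sigma^2\sum_i\|M_i\|_F^2\le\frac{d\sigma^2L^2\|\bS_j\|^2}{n}.
\]
Since $d\le\sigma^2/\sigma_0^2$, the first sum multiplied by $\alpha$ has $\|\cdot\|_2$ norm $O(\omega/\sqrt n)$.

For the second sum, use $|(\cJ^k-\cJ^{k-1})\bv|\le L_2|\ell^k||\bv|$ for $k\ge1$, H\"older's inequality, and \eqref{Y2}. After multiplication by $\alpha$, its $\|\cdot\|_2$ norm is at most a constant times
\[
\alpha\|\ell\|_4\sum_{l\ge0}\Big(\sum_{j>l}\|\bS_j\|^2\Big)^{1/2}\lesssim\frac{\alpha}{\sqrt n}\cdot\frac\omega\delta\le\frac{\omega}{\sqrt n}.
\]
Together with the first bound in \eqref{pb}, this proves $\|c\|_2\lesssim\alpha\omega/\sqrt n\le\eps\theta$.

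\emph{Conclusion.} From \eqref{bdef}, \eqref{mdef}, and Assumption \ref{as:noise},
\begin{align*}
\|b\|_2&\lesssim\|c\|_2+\|\bq\|_2+\|\be\|_4^2+\|\ell\|_4\|\bp\|_4\lesssim\eps\theta,\\
\|m\|_2^2&\le\frac{L^2}{n}\big(\|\be\|_2^2+\|c\|_2^2\big)\lesssim\frac{\eps\theta}{n}.
\end{align*}
Since $\alpha N\lesssim1/\theta$ and $\alpha^2N\lesssim n$, these bounds give \eqref{small}. Finally, $\|\be\|_2^2\lesssim\alpha^2/\delta\le\eps\theta$. \qed

\section{Proof of Lemma \ref{lem:shadow}}\label{app:shadow}

Let $\nu(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}\in[0,L]$ denote the negative curvature of $f$ at $x$.

\subsection{Negative Curvature Along \textsc{Psgd}}

\begin{lemma}[Average negative curvature]\label{lem:curv}
Under Assumptions \ref{as:cost}--\ref{as:ell}, if $\alpha\le\min\{1,1/L\}$, then \textsc{Psgd} satisfies
\[
\frac1N\sum_{k=0}^N\Ex\big[\nu(y^k)\,1\{y^k\in\cX\}\big]\lesssim\theta^{1/8}.
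\]
\end{lemma}

\begin{proof}
The descent inequality for \textsc{Psgd} gives
\begin{equation}\label{pg}
\frac1N\sum_{k=0}^{2N}\Ex|\nabla f(y^k)|^2\lesssim\frac{1}{\alpha N}+\theta\lesssim\theta.
\end{equation}
Let $J=\lceil\theta^{-3/16}/\alpha\rceil\le N$ and $D_k=\max_{j\le J}|y^{k+j}-y^k|$. The Cauchy--Schwarz and Doob inequalities give
$\Ex D_k^2\lesssim\alpha^2J\sum_{j<J}\Ex|\nabla f(y^{k+j})|^2+\alpha J\theta$. By \eqref{pg},
\begin{equation}\label{disp}
\frac1N\sum_{k=0}^N\Ex D_k^2\lesssim(\alpha J)^2\theta\lesssim\theta^{5/8}.
\end{equation}

Fix $k$ and condition on the past. Suppose that $y^k\in\cX$ and $\nu=\nu(y^k)\ge\theta^{1/8}$. Then $\alpha\nu J\ge\theta^{-1/16}\ge1$. Let $v$ be a unit eigenvector of $\nabla^2f(y^k)$ with eigenvalue $-\nu$, and put
\[
a_j=v\tran\nabla f(y^k)-\nu\, v\tran(y^{k+j}-y^k).
\]
For $j\le J$ we have $v\tran\nabla f(y^{k+j})=a_j+r_j$ with $|r_j|\le L_2D_k^2/2$. Hence
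\[
a_{j+1}=(1+\alpha\nu)a_j+\alpha\nu\big(r_j+v\tran\bar w(y^{k+j};\xi^{k+j})\big).
\]
With the weights $\pi_j=\alpha\nu(1+\alpha\nu)^{-j-1}$, this recursion unrolls to
\begin{equation}\label{unroll}
(1+\alpha\nu)^{-J}a_J=a_0+Y+Y'+\sum_{j<J}\pi_jr_j,
\end{equation}
where
\[
Y=\sum_{j<J}\pi_jv\tran\bar w(y^k;\xi^{k+j}),\qquad
Y'=\sum_{j<J}\pi_jv\tran\big(\bar w(y^{k+j};\xi^{k+j})-\bar w(y^k;\xi^{k+j})\big).
\]
The weights satisfy $\sum_{j<J}\pi_j\le1$ and
\[
\sum_{j<J}\pi_j^2=\frac{\alpha\nu\,(1-(1+\alpha\nu)^{-2J})}{2+\alpha\nu}\in\Big[\frac{\alpha\nu}4,\frac{\alpha\nu}2\Big].
\]
Assumption \ref{as:ell} gives $\Ex_kY^2\ge\sigma_0^2\nu\theta/4$, while \eqref{burk} gives $\Ex_kY^4\lesssim(\nu\theta)^2$. By H\"older's inequality,
\[
\Ex_k|Y|\ge(\Ex_kY^2)^{3/2}/(\Ex_kY^4)^{1/2}\gtrsim\sqrt{\nu\theta}.
\]
Since $Y$ is centered, $\Ex_k|a_0+Y|\ge\max\{|a_0|,\Ex_k|Y|-|a_0|\}\ge\frac12\Ex_k|Y|$. Assumption \ref{as:noise} gives $\Ex_k(Y')^2\lesssim\theta\,\Ex_kD_k^2$, and so $\Ex_k|Y'|\lesssim\theta+\Ex_kD_k^2$. Finally,
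$(1+\alpha\nu)^{-J}\le\exp(-\theta^{-1/16}/2)\lesssim\theta^{1/8}$.
Inserting these bounds into \eqref{unroll} yields
\[
\sqrt{\nu\theta}\lesssim\theta^{1/8}\,\Ex_k|\nabla f(y^{k+J})|+\theta+\Ex_kD_k^2.
\]
Take expectations, average over $k$, and use \eqref{pg} and \eqref{disp}. We get
\[
\frac1N\sum_{k=0}^N\Ex\Big[\sqrt{\nu(y^k)}\;1\{y^k\in\cX,\ \nu(y^k)\ge\theta^{1/8}\}\Big]\lesssim\theta^{1/8}.
\]
The claim follows because $\nu\le\sqrt{L\nu}$ and the iterations with $\nu(y^k)<\theta^{1/8}$ contribute at most $2\theta^{1/8}$.
\end{proof}

\subsection{Construction of the Coupling}

We may assume that $\varrho$ is small enough. Let $r=\frac12\varrho^{1/4}\sqrt\theta$. Since $n\alpha\le1$,
\begin{equation}\label{tiny}
\max\{\alpha,r\}\le\sqrt\theta\le\varrho^6.
\end{equation}

\emph{Reweighted samples.} Set $R=\sqrt2\,\sigma^2/\sigma_0$. Suppressing the arguments $(x;\xi_i)$, define
\[
\hat w_i=w_i1\{|w_i|\le R\}-\Ex\big[w_i1\{|w_i|\le R\}\big],\qquad
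\Sigma(x)=\frac1n\sum_i\Ex\big[w_iw_i\tran1\{|w_i|\le R\}\big].
\]
Then $|\hat w_i|\le2R$ and $\frac1n\sum_i\Ex\, w_i\hat w_i\tran=\Sigma(x)$. For $x\in\cX$ we have $\Sigma(x)\succeq(\sigma_0^2-\sigma^4/R^2)I=\frac12\sigma_0^2I$.

We construct samples $\tilde\xi^k$ jointly with $\xi^k$. Let $\tilde y^k$ be the recursion \eqref{psgd} driven by $\tilde\xi^k$, and set
\[
u^k=\tilde y^k-z^k,\qquad\gamma^k=2\nu(\tilde y^k)+\varrho .
\]
Let $\tau$ be the first $k\le N$ at which
\begin{equation}\label{stop}
|u^k|>r,\qquad\text{or}\qquad\tilde y^k\notin\cX,\qquad\text{or}\qquad\sum_{j\le k}\nu(\tilde y^j)>\varrho N,
\end{equation}
with $\tau=\infty$ if there is none. Put $\kappa^k=\gamma^k\Sigma(\tilde y^k)^{-1}u^k$ for $k<\tau$, and $\kappa^k=0$ otherwise. Define
\[
Q_i^k(d\xi)=\big(1+(\kappa^k)\tran\hat w_i(\tilde y^k;\xi)\big)P_i(d\xi).
\]
This is a probability measure, because $\hat w_i$ is centered and $2R|\kappa^k|\lesssim r$ is at most one for small $\varrho$.

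Given the past of both sample sequences, draw $(\xi_i^k,\tilde\xi_i^k)$ from a maximal coupling of $P_i$ and $Q_i^k$, independently over $i$. From now on, $\Ex_k$ conditions on this joint past. The samples $\xi_i^k$ remain independent with laws $P_i$, so $z^k$ has its original law and $\Ex_km^k=0$ still holds.

For $k<\tau$, the reweighting produces the desired feedback:
\begin{equation}\label{shift}
\Ex_k\bar w(\tilde y^k;\tilde\xi^k)=\Sigma(\tilde y^k)\kappa^k=\gamma^ku^k.
\end{equation}
On the event $\xi_i^k\ne\tilde\xi_i^k$, the two samples have the sub-probability laws $(P_i-Q_i^k)_+$ and $(Q_i^k-P_i)_+$. Hence
\begin{equation}\label{jump}
\Ex_k\big|w_i(\tilde y^k;\tilde\xi_i^k)-w_i(\tilde y^k;\xi_i^k)\big|^2
\le2\int|w_i|^2\,d|P_i-Q_i^k|\le4R\sigma^2|\kappa^k|\lesssim\gamma^k|u^k|.
\end{equation}

\emph{The gap stays small.} For $k<\tau$, write $u^{k+1}=u^k-\alpha V^k-\alpha M^k$, where
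\begin{align*}
V^k&=\nabla f(\tilde y^k)-\nabla f(z^k)+\gamma^ku^k+b^k,\\
M^k&=m^k+\big[\bar w(\tilde y^k;\xi^k)-\bar w(z^k;\xi^k)\big]+\big[\bar w(\tilde y^k;\tilde\xi^k)-\bar w(\tilde y^k;\xi^k)-\gamma^ku^k\big].
\end{align*}
The vector $V^k$ is determined by the past, and $\Ex_kM^k=0$ by \eqref{shift}. Each bracket is an average of $n$ conditionally independent terms. Assumption \ref{as:noise} and \eqref{jump} therefore give
\[
|V^k|^2+\Ex_k|M^k|^2\lesssim|u^k|^2+|b^k|^2+\Ex_k|m^k|^2+\frac{\gamma^k|u^k|}{n}.
\]
The Hessian is Lipschitz and $|u^k|\le r$, so
$\langle u^k,\nabla f(\tilde y^k)-\nabla f(z^k)\rangle\ge-(\nu(\tilde y^k)+L_2r)|u^k|^2$.
Using $2\nu(\tilde y^k)=\gamma^k-\varrho$, we obtain
\begin{align*}
\Ex_k|u^{k+1}|^2\le{}&|u^k|^2-\alpha\big(\gamma^k+\varrho-2L_2r-C\alpha\big)|u^k|^2+2\alpha|u^k||b^k|\\
&+C\alpha^2\Big(|b^k|^2+\Ex_k|m^k|^2+\frac{\gamma^k|u^k|}{n}\Big).
\end{align*}
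By \eqref{tiny}, $2L_2r+C\alpha\le\varrho/2$. We also have
\[
2|u^k||b^k|\le\frac\varrho2|u^k|^2+\frac2\varrho|b^k|^2,\qquad
C\theta|u^k|\le\frac12|u^k|^2+\frac{C^2\theta^2}{2}.
\]
It follows that
\[
\Ex_k|u^{k+1}|^2\le|u^k|^2-\frac\alpha2\gamma^k|u^k|^2
+C'\Big(\frac\alpha\varrho|b^k|^2+\alpha^2\Ex_k|m^k|^2+\alpha\theta^2\gamma^k\Big).
\]
By the definition of $\tau$, we have $\sum_{k<\tau\wedge N}\gamma^k\le3\varrho N$. Sum up to $\tau\wedge N$, and use $u^0=0$, \eqref{small}, and $\alpha N\theta\lesssim1$. This gives
\begin{equation}\label{energy}
\Ex|u^{\tau\wedge N}|^2+\frac\alpha2\,\Ex\sum_{k<\tau\wedge N}\gamma^k|u^k|^2
\lesssim\theta\Big(\frac{\eps^2}{\varrho}+\eps+\varrho\Big)\lesssim\varrho\theta.
\end{equation}

\emph{The reweighting is hard to detect.} Relative entropy is at most the $\chi^2$ divergence. Thus, for $k<\tau$,
\[
\sum_i\mathrm{KL}(Q_i^k\,\|\,P_i)\le n\,(\kappa^k)\tran\Sigma(\tilde y^k)\kappa^k\le\frac{2n(\gamma^k)^2|u^k|^2}{\sigma_0^2}\lesssim n\gamma^k|u^k|^2.
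\]
For $k\ge\tau$ the left-hand side is zero. The law of $\tilde\xi^k$ given only $\tilde\xi^0,\dots,\tilde\xi^{k-1}$ is a mixture of the measures $\bigotimes_iQ_i^k$. By the chain rule, convexity of relative entropy, and \eqref{energy},
\[
\mathrm{KL}\Big(\mathrm{Law}(\tilde\xi^0,\dots,\tilde\xi^{N-1})\,\Big\|\,\big(\textstyle\bigotimes_iP_i\big)^{\otimes N}\Big)\lesssim n\cdot\frac{\varrho\theta}{\alpha}=\varrho.
\]
By Pinsker's inequality, the total variation distance is $O(\sqrt\varrho)$. On an extension of the probability space, there is therefore a sample sequence with law exactly $(\bigotimes_iP_i)^{\otimes N}$ that equals $(\tilde\xi^k)_{k<N}$ outside an event of probability $O(\sqrt\varrho)$. Let $y^k$ be the recursion \eqref{psgd} driven by this sequence. It is an exact \textsc{Psgd} trajectory, and outside that event $y^k=\tilde y^k$ for all $k\le N$.

\emph{Conclusion.} Suppose that $y=\tilde y$ and $\tau\le N$. By \eqref{stop}, one of the following events occurs:
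\begin{itemize}
\item $|u^{\tau\wedge N}|>r$. By \eqref{energy}, this has probability $O(\varrho\theta/r^2)=O(\sqrt\varrho)$.
\item $y^k\notin\cX$ for some $k\le N$. This has probability $\pex$.
\item $\sum_{k\le N}\nu(y^k)1\{y^k\in\cX\}>\varrho N$. By Lemma \ref{lem:curv} and $\theta\le\varrho^{12}$, this has probability $O(\theta^{1/8}/\varrho)=O(\sqrt\varrho)$.
\end{itemize}
If $y=\tilde y$ and $\tau=\infty$, then $|y^k-z^k|\le r$ for all $k\le N$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix $\delta=1-\lambda$, $N=K$, and all implicit constants are absolute. Let $\psi(u)=u^2/(1+u^2)$. We first choose $M\ge1$ large in terms of $\eta$, and then $C'_\eta$ large in terms of $M$ and $\eta$. The hypotheses give
\[
K\alpha^2=n,\qquad\alpha^2/\delta^2\le1/C'_\eta,\qquad K\delta\ge C'_\eta.
\]
We show that the second coordinate of $y^K$ is at most $M$ and that of $\bar x^K$ is at least $2M$, each with probability at least $1-\eta/2$. These two statements imply the theorem for every coupling.

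\subsection{The Centralized Trajectory}

Write $y^k=(u^k,v^k)$. The first coordinate satisfies $u^{k+1}=(1-\alpha\chi^k)u^k-\alpha\bar\xi_u^k$. Here $0\le\chi^k\le6$, and $\chi^k\ge\frac12$ when $|u^k|\le1$. The noise $\bar\xi^k_u$ is symmetric, with variance $1/n$ and fourth moment at most $3/n^2$. Let $\tau$ be the first time at which $|u^k|>1$. For $k<\tau$ and $\alpha\le1/6$,
\[
\Ex_k(u^{k+1})^2\le\Big(1-\frac\alpha2\Big)(u^k)^2+\frac{\alpha^2}{n},\qquad
\Ex_k(u^{k+1})^4\le(u^k)^4+\frac{6\alpha^2}{n}(u^k)^2+\frac{3\alpha^4}{n^2}.
\]
The first inequality gives $\alpha\Ex\sum_{k<\tau\wedge K}(u^k)^2\le2$. The second then gives $\Pb(\tau\le K)\le\Ex(u^{\tau\wedge K})^4\le15\alpha/n$.

The coordinate $v^K$ is the sum of $\alpha\sum_{k<K}\sech^2(v^k)\psi(u^k)\le\alpha\sum_{k<K}(u^k)^2$ and a centered variable of variance $K\alpha^2/n=1$. Hence
\[
\Pb(v^K>M)\le\frac{15\alpha}{n}+\frac4M+\frac4{M^2}\le\frac\eta2.
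\]

\subsection{The Decentralized Trajectory}

All eigenvalues of $W$ other than $1$ equal $\lambda$. For each method under consideration,
\begin{equation}\label{scalar}
e_i^k=-\alpha\sum_{j=1}^kh_j(g_i^{k-j}-\bar g^{k-j}),\qquad|h_j|\le6e^{-\delta j/2},
\end{equation}
where $h_j=\lambda^j$ for \textsc{Dsgd}. The stochastic gradients are bounded, so $|e_i^k|\lesssim\alpha/\delta$. We may thus assume that $|e_i^k|\le1$ for all $i$ and $k$.

Write $x_i^k=(u_i^k,v_i^k)$ and $\bar v^k=A^k+Y^k$. Here $Y^k=-\alpha\sum_{j<k}\bar\xi_v^j$ is a martingale with $\Ex(Y^K)^2=1$, while $A^0=0$ and
\begin{equation}\label{drift}
A^{k+1}-A^k=\frac\alpha n\sum_i\sech^2(v_i^k)\psi(u_i^k)-\frac{\alpha\zeta}{n}\sum_i(-1)^i\tanh v_i^k.
\end{equation}
Let $\kappa_M=\sech^2(4M+1)$. We prove below that, in both cases:
\begin{itemize}
\item[(i)] $A^k$ is nondecreasing;
\item[(ii)] outside an event of probability $\eta/4$, if $|v_i^k|\le4M+1$ for all $i$ and $k\le K$, then $A^K\gtrsim\kappa_M\sqrt{C'_\eta}$.
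\end{itemize}
These facts finish the proof. Indeed, by Doob's inequality, $\max_{k\le K}|Y^k|\le M$ outside an event of probability $M^{-2}\le\eta/4$. Suppose that neither exceptional event occurs and that $A^K\le3M$. By (i), $|v_i^k|\le4M+1$ throughout the run, and then (ii) gives $A^K>3M$ for large $C'_\eta$. This is a contradiction. Hence $A^K>3M$ and $\bar v^K\ge2M$.

\emph{Case (a).} Fact (i) is clear from \eqref{drift}. Let $\be_u^k$ collect the first coordinates of the $e_i^k$. Since $|e_i^k|\le1$,
\[
\frac1n\sum_i\psi(u_i^k)\ge\frac{(\bar u^k)^2+|\be_u^k|^2}{1+(|\bar u^k|+1)^2}
\ge\frac{(\bar u^k)^2+1}{2(\bar u^k)^2+3}\,|\be_u^k|^2\ge\frac13|\be_u^k|^2.
\]
The upper bound on $K$ means that $n\alpha/\delta\ge\sqrt{C'_\eta}$. It therefore suffices to show that, with probability at least $1-\eta/4$,
\begin{equation}\label{goal}
\alpha\sum_{k<K}|\be_u^k|^2\gtrsim\frac{n\alpha}{\delta}.
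\end{equation}

Let $\tilde\be^k$ be given by \eqref{scalar} with $\xi_i$ in place of $g_i$. The local costs are identical, so the exact gradients contribute a disagreement of norm at most $L|\be^k|$. By \eqref{Y1} and \eqref{Y2}, $\|\be-\tilde\be\|_2\lesssim\frac\alpha\delta\|\be\|_2$ and $\|\tilde\be\|_2\lesssim\alpha/\sqrt\delta$. For small $\alpha/\delta$ this gives
\begin{equation}\label{lin}
\|\be-\tilde\be\|_2^2\lesssim\frac{\alpha^2}{\delta^2}\cdot\frac{\alpha^2}{\delta}.
\end{equation}
The quantity $|\tilde\be_u^k|^2$ is the empirical variance of $n$ independent copies of a Rademacher sum. That sum has variance $V_k=\alpha^2\sum_{j\le k}h_j^2\lesssim\alpha^2/\delta$ and fourth moment at most $3V_k^2$. Hence
\begin{equation}\label{conc}
\Ex\big|\,|\tilde\be_u^k|^2-V_k\big|\lesssim\frac{1}{\sqrt n}\cdot\frac{\alpha^2}{\delta}.
\end{equation}

It remains to bound $V_k$ from below. A stable autoregression with polynomial $1-a_1t+a_2t^2$ and unit innovations has variance
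$\Gamma_0=\frac{1+a_2}{(1-a_2)((1+a_2)^2-a_1^2)}$ and lag-one covariance $\Gamma_1=\frac{a_1\Gamma_0}{1+a_2}$. In \eqref{gen} we have $a_1=2\lambda$, $a_2\in\{\lambda,\lambda^2\}$, and $\lambda_a\ge\frac14$. Therefore
\[
\sum_{j\ge1}h_j^2=2\lambda_a^2(\Gamma_0-\Gamma_1)=\frac{2\lambda_a^2}{(1-a_2)(1+a_1+a_2)}\gtrsim\frac1\delta.
\]
The tail of this series beyond $k$ is $O(e^{-\delta k}/\delta)$, and $K\delta$ is large. So $V_k\gtrsim\alpha^2/\delta$ for $k\ge K/2$, and $\alpha\sum_{k<K}V_k\gtrsim n\alpha/\delta$.

Now use $|\be_u^k|^2\ge\frac12|\tilde\be_u^k|^2-|\be^k-\tilde\be^k|^2$. By \eqref{lin}, \eqref{conc}, and Markov's inequality, \eqref{goal} fails with probability $O(n^{-1/2}+\alpha^2/\delta^2)$. This is at most $\eta/4$ for large $C'_\eta$.

\emph{Case (b).} Pair each even agent $i$ with the odd agent $l=i-1$. Consider the second coordinate of $g_i^k-g_l^k$. The heterogeneous parts contribute at least $4$, the common cost at least $-1$, and the noise at least $-2$. The total is at least $1$, so \eqref{scalar} gives, for every realization,
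\[
v_l^k-v_i^k\ge\alpha\sum_{j=1}^k\lambda^j\ge0.
\]
Since $\tanh$ is increasing, both terms in \eqref{drift} are nonnegative. This proves (i).

For $k\ge K/2$, the last display is at least $\alpha/(4\delta)$. If $|v_i^k|\le4M+1$ for all $i$ and $k$, then \eqref{drift} gives $A^{k+1}-A^k\ge\kappa_M\alpha^2/(8\delta)$ for these $k$. Hence $A^K\gtrsim\kappa_Mn/\delta\ge\kappa_MC'_\eta$, which proves (ii). \qed

\end{document}
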